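\documentclass[conference]{IEEEtran}
\usepackage{cite,amsmath,amssymb,braket}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\Ent}{\operatorname{Ent}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\ran}{\operatorname{ran}}
\newcommand{\dv}{\operatorname{div}}
\newcommand{\Haar}{\mathrm{Haar}}
\newcommand{\U}{\mathbf{U}}
\newcommand{\V}{\mathbf{V}}
\newcommand{\R}{\mathbf{R}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\A}{\mathbf{A}}
\newcommand{\B}{\mathbf{B}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\pf}[1]{\medskip\noindent\textbf{#1:}}
\newcommand{\done}{\hfill$\square$\medskip}

\begin{document}

\title{Global Convergence of Riemannian Learning in Multi-Player Quantum Games on Product Unitary Manifolds}
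\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In an extended Eisert--Wilkens--Lewenstein (EEWL) quantum game, the players randomize over local unitary actions applied to a shared state. The Unitary Strategy Matrix Exponential Algorithm (USMEA) of Habibi and Maghsudi trains these actions together with their probabilities. Its known multi-player guarantee is local, assumes spectral conditions at an unknown fixed point, and does not identify the limit as a Nash equilibrium. We prove global guarantees for the same update rule. The main result covers pairwise zero-sum games in which Haar-random play is an equilibrium, and in particular every two-player zero-sum game on a maximally entangled state of any dimension. Suppose that sufficiently many actions are sampled from any law of finite relative entropy, and that the temperature is fixed above an explicit threshold. Then, with probability exponentially close to one, the iterates converge linearly to an exact Nash equilibrium. No spectral, uniqueness, or genericity assumption is needed. We extend the result to open sets of general-sum games, give an explicit criterion for general-sum games under Haar initialization, and prove convergence from every initial point in potential games. Counterexamples show that no global theorem holds for all EEWL games.
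\end{abstract}

\section{Introduction}
An equilibrium is a useful prediction of strategic behavior when the players have a way to reach it. This is a delicate matter in quantum games. In the protocol of Eisert, Wilkens, and Lewenstein, each player applies a unitary operator to one part of an entangled state~\cite{ewl}. If all unitaries are allowed, pure equilibria can disappear, and the players must randomize~\cite{ew,landsburg}. They then have to learn both which unitaries to use and how often to use them.

Habibi and Maghsudi introduced the EEWL model and the USMEA algorithm for this task~\cite{hm}. Their main convergence result~\cite[Theorem~7]{hm} assumes that the iteration map has a manifold of fixed points. At one of these points, the eigenvalue $1$ of the differential must be semisimple, with multiplicity equal to the dimension of the manifold, and all other eigenvalues must lie in the open unit disk. The conclusion is that nearby trajectories converge to a fixed point. The hypotheses are checked numerically in examples. The theorem does not cover the random initialization used by the algorithm, and its limit need not be a Nash equilibrium.

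More is known when the strategies are density matrices. Continuous-time matrix multiplicative weights are recurrent in zero-sum games with a full-rank equilibrium~\cite{jps,lotidis}, whereas optimistic methods have convergence guarantees~\cite{vasconcelos,su}. Common-interest games are studied in~\cite{lin}, and an annealed fixed-point iteration in~\cite{mefpia}. These methods work on a tractable convex set. The corresponding set in an EEWL game consists of the mixed-unitary channels, for which membership is NP-hard~\cite{lw}. For zero-sum games parameterized by circuits, an extragradient method reaches approximate stationarity~\cite{do}.

USMEA is also related to particle methods for continuous zero-sum games. Domingo-Enrich \textit{et al.} obtain approximate equilibria from time averages~\cite{domingo}, and Wang and Chizat prove local convergence under nondegeneracy conditions~\cite{wc22,wc23}. With Langevin noise, the target is a regularized equilibrium. Convergence to it holds locally~\cite{seo,wc26} or with separated time scales~\cite{lu}, and can fail globally~\cite{mourrat}. None of these results gives global convergence of USMEA, which uses no noise, averaging, or extragradient step.

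\textbf{Our contributions:} We keep the update rule of~\cite{hm} and prove the following.
\begin{itemize}
\item In balanced zero-sum games, USMEA converges linearly to an exact Nash equilibrium from a random initialization, which may be far from equilibrium (Theorem~\ref{thm:main}). All three hypotheses of~\cite[Theorem~7]{hm} and its locality are removed for this class.
\item The conclusion persists on open sets of general-sum games (Corollary~\ref{cor:open}). For Haar initialization, an explicit condition on the game suffices (Theorem~\ref{thm:haar}).
\item In potential games, every trajectory converges to a fixed point, under a step-size bound with the optimal constant (Theorem~\ref{thm:pot}).
\item Some restriction on the game is necessary, since USMEA may have no fixed point at all.
\end{itemize}

The main new ingredient is an entropy inequality for the distribution of the actions. We combine it with classical tools: the change of entropy under transport~\cite{villani}, a coupling in the style of Dobrushin~\cite{dobrushin}, and a separation of fast and slow variables~\cite{kko}. The cancellation of zero-sum payoffs in an entropy balance is familiar from replicator dynamics~\cite{jps}. The damping near equilibrium resembles the derivative action of Shamma and Arslan~\cite{shamma}.

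Sections~\ref{sec:not}--\ref{sec:alg} fix the notation, the model, and the algorithm. Section~\ref{sec:theory} states the results, Section~\ref{sec:ex} analyzes four games, and Section~\ref{sec:conc} concludes. The general results are proved in the Supplementary Material.

\section{Notations}\label{sec:not}
\subsection{Quantum game notations}
Player $i\in\{1,\dots,N\}$ holds $\mathcal H_i=\mathbb C^{d_i}$ with $d_i\ge2$. We write $\Tr_{-i}$ for the trace over the other players and $d_{-i}=\prod_{l\ne i}d_l$. The width of a Hermitian operator is $w(\R)=\lambda_{\max}(\R)-\lambda_{\min}(\R)$. The symbols $\mathsf X,\mathsf Z$ denote Pauli matrices, and $\sigma_T(v)_j=e^{v_j/T}/\sum_{l}e^{v_l/T}$.

Fix an orthonormal basis $\{\B^i_\alpha\}$ of the traceless Hermitian operators on $\mathcal H_i$. Let $E_i$ be the space of real square matrices of order $d_i^2-1$, with the Frobenius inner product, and let $E=\bigoplus_iE_i$. For a unitary $\U$ and $a\in E_i$, put
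\begin{equation}
\phi_i(\U)_{\alpha\alpha'}=\Tr(\B^i_\alpha\U\B^i_{\alpha'}\U^\dagger),\quad u_a=\ip{a}{\phi_i}.
\end{equation}
For a Hermitian $\A$ on $\mathcal H_i\otimes\mathcal H_l$, the correlation matrix $\widehat{\A}$ has entries $\Tr(\A(\B^i_\alpha\otimes\B^l_{\alpha'}))$.

\subsection{Riemannian manifold}
The group $\mathcal U(d)$ carries the bi-invariant Frobenius metric, with distance $d_{\mathcal U}$ and Laplacian $\Delta$. The gradient $\nabla u(\U)$ is the skew-Hermitian matrix for which $\frac{d}{dt}u(e^{t\X}\U)|_{t=0}=\ip{\nabla u(\U)}{\X}$ for all skew-Hermitian $\X$.

We denote the $1$-Wasserstein distance by $W_1$. If a probability measure $\nu$ has density $g$ with respect to the Haar probability measure, then $\Ent(\nu)=\int g\log g\,d\Haar\ge0$. Otherwise $\Ent(\nu)=\infty$.

\section{Model}\label{sec:model}
An EEWL game is specified by a state $\rho_0$ on $\bigotimes_i\mathcal H_i$ and Hermitian operators $\R_1,\dots,\R_N$. At $\U=\U_1\otimes\dots\otimes\U_N$, player $i$ receives $r_i=\Tr(\R_i\U\rho_0\U^\dagger)$.

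\textbf{Mixed strategies:} A profile $z$ assigns to player $i$ actions $\U_{i1},\dots,\U_{im_i}$ and a probability vector $p_i$. The players randomize independently. Let $\ell_i(\U;z)$ be the expected payoff of the action $\U$ against the other players. We compare profiles by
\[
\dist(z,z')=\max_{i,j}d_{\mathcal U}(\U_{ij},\U'_{ij})+\max_i\|p_i-p_i'\|_1 .
\]

\textbf{Nash equilibrium:} A profile $z$ is a Nash equilibrium if every action with $p_{ij}>0$ maximizes $\ell_i(\cdot\,;z)$ over the whole group $\mathcal U(d_i)$.

\begin{definition}
An EEWL game is
\begin{itemize}
\item \emph{pairwise} if $\R_i=\sum_{l\ne i}\R_{il}$, where $\R_{il}$ is Hermitian and acts only on $\mathcal H_i\otimes\mathcal H_l$;
\item \emph{pairwise zero-sum} if, in addition, $\R_{li}=-\R_{il}$;
\item \emph{balanced} if, for each $i$, at least one of $\Tr_{-i}\rho_0$ and $\Tr_{-i}\R_i$ is a multiple of the identity;
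\item a \emph{potential game} if there is a function $\Phi$ on $\prod_i\mathcal U(d_i)$ such that each $r_i-\Phi$ is independent of $\U_i$.
\end{itemize}
\end{definition}

Every two-player game is pairwise. Balance says that all actions earn the same against Haar-random opponents, that is, Haar-random play is an equilibrium. It holds for all payoffs when the one-party marginals of $\rho_0$ are maximally mixed. Examples are maximally entangled, Bell-diagonal, Werner, and GHZ states.

In a pairwise game, let $\rho_{il}$ be the marginal of $\rho_0$ on $\mathcal H_i\otimes\mathcal H_l$. Define the \emph{interaction operator} $J$ on $E$ by
\begin{equation}\label{eq:J}
J_{ii}=0,\qquad J_{il}\,x_l=\widehat{\R}_{il}\,x_l\,\widehat\rho_{il}^{\,\top}.
\end{equation}

\begin{lemma}\label{lem:lin}
In a pairwise game there is $b\in E$ such that, up to a constant independent of $\U$,
\begin{equation}
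\ell_i(\U;z)=u_{(b+Jx)_i}(\U),\quad x_l=\sum_jp_{lj}\phi_l(\U_{lj}).
\end{equation}
If the game is balanced, then $b=0$. If it is pairwise zero-sum, then $J^\top=-J$.
\end{lemma}

\section{USMEA Algorithm}\label{sec:alg}
Fix a temperature $T>0$ and step sizes $\eta_i>0$. One sweep $z^k\mapsto z^{k+1}$ visits the players in the order $1,\dots,N$. Player $i$ computes $\ell_i$ from the most recent strategies of the others and performs
\begin{subequations}\label{eq:usmea}
\begin{align}
\U^{k+1}_{ij}&=\exp\big(\eta_i\,p^k_{ij}\nabla\ell_i(\U^k_{ij})\big)\U^k_{ij},\\
p_i^{k+1}&=\sigma_T\big((\ell_i(\U^{k+1}_{ij}))_{j}\big).
\end{align}
\end{subequations}
The matrix $p_{ij}\nabla\ell_i(\U_{ij})$ is the gradient $\mathbf G^{(i)}_{j}$ of~\cite{hm}, so this is the iteration of~\cite[Theorem~7]{hm}. We define the effective step and the empirical law of the actions by
\begin{equation}
h_i=\frac{\eta_i}{m_i},\qquad \mu_i^k=\frac1{m_i}\sum_j\delta_{\U^k_{ij}},
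\end{equation}
and set $h=\max_ih_i$.

\section{Theoretical Analysis}\label{sec:theory}
We treat zero-sum, general-sum, and potential games in turn.

\begin{theorem}[Global convergence to an exact equilibrium]\label{thm:main}
Consider a balanced pairwise zero-sum game and a temperature
\begin{equation}
T>T_*:=\frac12\max_i\sum_{l\ne i}w(\R_{il}).
\end{equation}
For every $S\ge0$ and $\kappa\in(0,1]$ there are $\delta,c,C>0$, depending only on the game, $T$, $S$, and $\kappa$, with the following property. Let $\kappa h\le h_i\le h\le\delta$ and $\Ent(\nu_i)\le S$ for all $i$.
\begin{enumerate}
\item If $W_1(\mu^0_i,\nu_i)\le\delta$ for all $i$, then, for arbitrary initial probabilities, USMEA converges to a Nash equilibrium $z^\infty$, and
\begin{equation}\label{eq:rate}
\dist(z^k,z^\infty)\le Ce^{-chk}\qquad(k\ge0).
\end{equation}
\item If the initial actions of each player $i$ are independent samples from $\nu_i$, this conclusion holds with probability at least $1-Ce^{-c\min_im_i}$.
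\end{enumerate}
\end{theorem}

\begin{remark}
The law $\nu_i$ may be uniform on an arbitrarily small ball around any action. The operator $J$ may be singular. For $m_i=m$, any fixed step sizes are admissible once $m$ is large, and $\eta_i=\delta m$ gives a rate independent of $m$. We do not compute $\delta$, and hence the required number of actions, explicitly.
\end{remark}

\begin{remark}
The limit is exact although the temperature is never lowered. The actions move until every $\ell_i$ is constant on $\mathcal U(d_i)$, and the softmax then introduces no bias.
\end{remark}

The idea of the proof is easiest to see in the formal limit of many actions and small steps. The actions of player $i$ follow the field $f_i\nabla u_{a_i}$, where $a=Jx$ and $f_i\propto e^{u_{a_i}/T}$. Every $u_{a_i}$ is an eigenfunction of the Laplacian, and this gives
\[
\frac{d}{dt}\sum_i\frac{\Ent(\mu_i)}{2d_i}=\ip{Jx}{x}-\sum_i\frac{\int f_i\|\nabla u_{a_i}\|^2d\mu_i}{2d_iT}.
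\]
The first term vanishes in a zero-sum game. The actions therefore cannot collapse, and the dissipation forces $a$ to become small. The proof establishes a finite-time version of this identity for the discrete algorithm. It then shows that the trajectory is trapped, uniformly in the number of actions.

\begin{corollary}\label{cor:open}
If $J$ is invertible in Theorem~\ref{thm:main}, its conclusions hold for all pairwise games whose data $(\rho_0,\R_{il})$ lie in a neighborhood of the given data. These games need not be balanced or zero-sum. The neighborhood depends on $T$, $S$, and $\kappa$.
\end{corollary}

In a balanced game, Haar initialization starts close to equilibrium in the variable $x$. The trapping argument alone then applies, and it covers games that are far from zero-sum.

\begin{theorem}[General-sum games]\label{thm:haar}
Consider a balanced pairwise game with $d_i=d$ for all $i$, and put $T'=(d^2-1)T$. Suppose that $T'>\max_i\sum_l\|J_{il}\|_{\rm op}$, that $\ker J^2=\ker J$, and that
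\begin{equation}\label{eq:crit}
T'\operatorname{Re}\lambda<|\lambda|^2
\end{equation}
for every nonzero eigenvalue $\lambda$ of $J$. There are $\delta,c,C>0$ with the following property. Let each player start with $m$ independent Haar actions and uniform probabilities, and use a common step $\eta\le\delta m$. Then, with probability at least $1-Ce^{-cm}$, USMEA converges to a Nash equilibrium at the rate~\eqref{eq:rate}.
\end{theorem}

These hypotheses are read off from the payoffs and the state through~\eqref{eq:J}. No fixed point has to be computed.

The last result applies the standard {\L}ojasiewicz argument~\cite{ama,abs} with a sharp smoothness constant.

\begin{theorem}[Potential games]\label{thm:pot}
In a potential game, let $T>0$ and $m_i\ge1$ be arbitrary, and suppose that $\eta_iw(\R_i)<2$ for all $i$. Then USMEA converges to a fixed point from every initial profile. The same holds in any game if only one player updates. The constant $2$ cannot be increased.
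\end{theorem}

\begin{remark}
The case of one updating player is~\cite[Theorem~5]{hm}, which requires $\eta_i\le(4\sqrt{d_{-i}}\|\R_i\|_{\rm op}\|\rho_0\|_F)^{-1}$. For pure $\rho_0$, our interval is longer by a factor of at least $4\sqrt{d_{-i}}$. Theorem~\ref{thm:pot} does not assert that the limit is a Nash equilibrium.
\end{remark}

\section{Analysis of Example Games}\label{sec:ex}
The following games illustrate the results and the role of their hypotheses.

\textbf{Game 1: Many actions are needed.}
Let $\rho_0$ be the projector onto $d^{-1/2}\sum_c\ket{cc}$, and let $\R_1=-\R_2=\rho_0$. The matrix $\widehat\rho_0$ represents transposition divided by $d$, so $J$ is invertible. Theorem~\ref{thm:main} and Corollary~\ref{cor:open} apply for $T>1/2$.

At a Nash equilibrium, $a=Jx$ satisfies $\sum_i\max u_{a_i}=\ip{a}{x}=0$. By Lemma~\ref{lem:harm}, $u_{a_i}$ has Haar mean zero and vanishes identically only if $a_i=0$. Hence $a=0$ and $x=0$. Each player thus implements the completely depolarizing channel, which has Kraus rank $d^2$. No Nash equilibrium exists if some $m_i<d^2$.

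\textbf{Game 2: Three-player matching pennies.}
Take the state $\cos(\gamma/2)\ket{000}+i\sin(\gamma/2)\ket{111}$ and
\[
\R_1=\mathsf Z_1\mathsf Z_2,\quad\R_2=\mathsf Z_2\mathsf Z_3,\quad\R_3=-\mathsf Z_3\mathsf Z_1 .
\]
This balanced game is a quantum version of Jordan's example, in which fictitious play fails~\cite{jordan}. In the Pauli basis, $J$ is a signed cyclic permutation of the three $(3,3)$ entries and vanishes on their orthogonal complement. Its nonzero eigenvalues are $-1$ and $e^{\pm i\pi/3}$. Theorem~\ref{thm:haar} applies for every $\gamma$ and every $T\in(1/3,2/3)$.

\textbf{Game 3: Fixed points may not exist.}
Let $\rho_0$ be the singlet, $\R_1=-\mathsf Z\otimes\mathsf Z$, $\R_2=-\mathsf X\otimes\mathsf Z$, $m_i=1$, and $\eta_i\le1$. In the Pauli basis, the payoffs are $r_1=O_{33}$ and $r_2=O_{13}$, where $O=\phi_1(\U_1)\phi_2(\U_2)^\top\in SO(3)$. The gradients have operator norm at most $2$, so both must vanish at a fixed point. Each player can move $O$ in every direction. The first gradient therefore vanishes only if $Oe_3=\pm e_3$, and the second only if $Oe_3=\pm e_1$.

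There is no fixed point, and no trajectory converges. In particular, the existence statement in~\cite[Theorem~6]{hm} needs an additional hypothesis. We do not use that statement.

\textbf{Game 4: Balance cannot be omitted.}
Let $\rho_0=\sum_{c\in\mathbb Z_3}\lambda_c\ket{cc}\bra{cc}$ with distinct $\lambda_c>0$. Put $(\omega_0,\omega_1,\omega_2)=(0,1,-2)$ and, for a large $\Lambda$,
\[
\R_1=-\R_2=\sum_{a,c}\big(\omega_{a-c}/\lambda_c-\Lambda\lambda_c\big)\ket{ac}\bra{ac}.
\]
Each $\ell_i$ has the form $\sum t_{ac}|U_{ac}|^2$. At $\U=e^{\X}\mathbf D$, with $\mathbf D$ diagonal and $\X$ off-diagonal, it equals
\[
\sum_at_{aa}-\sum_{a<c}g_{ac}|X_{ac}|^2+O(\|\X\|^3),
\]
where $g_{ac}=t_{aa}+t_{cc}-t_{ac}-t_{ca}$. Against diagonal actions, $g_{ac}=1$ for player~1 and $g_{ac}=\Lambda(\lambda_a-\lambda_c)^2+O(1)>0$ for player~2.

Thus, while all actions lie in a thin tube around the diagonal torus, this torus is a uniformly nondegenerate manifold of local maxima of both $\ell_i$. For small $\eta_i$, a gradient step does not increase the distance to it, so the actions never leave the tube. Player~1 can always gain almost $3$ by switching to the shift $\ket c\mapsto\ket{c+1}$. The uniform law on the tube has finite entropy, so the conclusion of Theorem~\ref{thm:main} fails here for every $T$ and all $m_i$.

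\section{Conclusion}\label{sec:conc}
We replaced the local, conditional guarantee for USMEA by global guarantees in balanced zero-sum games and in potential games. In the first class, and on open sets of general-sum games, the iterates converge linearly to an exact Nash equilibrium at a fixed temperature. It remains open whether the bound $T>T_*$ is needed, how few actions suffice, and whether balance can be dropped when every player holds a qubit.

\begin{thebibliography}{99}
\bibitem{ewl} J. Eisert, M. Wilkens, and M. Lewenstein, ``Quantum games and quantum strategies,'' \emph{Phys. Rev. Lett.}, vol.~83, p.~3077, 1999.
\bibitem{ew} J. Eisert and M. Wilkens, ``Quantum games,'' \emph{J. Mod. Opt.}, vol.~47, pp.~2543--2556, 2000.
\bibitem{landsburg} S. E. Landsburg, ``Nash equilibria in quantum games,'' arXiv:1110.1351.
\bibitem{hm} A. Habibi and S. Maghsudi, ``Riemannian optimization for multi-player quantum games on product unitary manifolds,'' arXiv:2609.07397.
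\bibitem{jps} R. Jain, G. Piliouras, and R. Sim, ``Matrix multiplicative weights updates in quantum zero-sum games: Conservation laws \& recurrence,'' arXiv:2211.01681.
\bibitem{lotidis} K. Lotidis, P. Mertikopoulos, and N. Bambos, ``Learning in quantum games,'' arXiv:2302.02333.
\bibitem{vasconcelos} F. Vasconcelos, E.-V. Vlatakis-Gkaragkounis, P. Mertikopoulos, G. Piliouras, and M. I. Jordan, ``A quadratic speedup in finding Nash equilibria of quantum zero-sum games,'' arXiv:2311.10859.
\bibitem{su} Y. Su, E.-V. Vlatakis-Gkaragkounis, and P. Xiong, ``Breaking $1/\epsilon$ barrier in quantum zero-sum games: Generalizing metric subregularity for spectraplexes,'' arXiv:2509.21570.
\bibitem{lin} W. Lin, G. Piliouras, R. Sim, and A. Varvitsiotis, ``Learning in quantum common-interest games and the separability problem,'' arXiv:2302.04789.
\bibitem{mefpia} A. Habibi, L. F. Abanto-Leon, and S. Maghsudi, ``Guiding agents of quantum games to equilibrium using matrix exponential fixed-point iteration,'' arXiv:2609.21944.
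\bibitem{lw} C. D.-Y. Lee and J. Watrous, ``Detecting mixed-unitary quantum channels is NP-hard,'' \emph{Quantum}, vol.~4, p.~253, 2020.
\bibitem{do} D. T. Do, M. Aldridge, and D. T. Nguyen, ``Projected variational quantum extragradient for zero-sum games,'' arXiv:2604.16466.
\bibitem{domingo} C. Domingo-Enrich, S. Jelassi, A. Mensch, G. Rotskoff, and J. Bruna, ``A mean-field analysis of two-player zero-sum games,'' arXiv:2002.06277.
\bibitem{wc22} G. Wang and L. Chizat, ``An exponentially converging particle method for the mixed Nash equilibrium of continuous games,'' arXiv:2211.01280.
\bibitem{wc23} G. Wang and L. Chizat, ``Local convergence of gradient methods for min-max games: Partial curvature generically suffices,'' arXiv:2305.17275.
\bibitem{seo} G. Seo, M. Shin, P. Monmarch\'e, and B. Choi, ``Local exponential stability of mean-field Langevin descent-ascent and associated particle system,'' arXiv:2602.01564.
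\bibitem{wc26} G. Wang and L. Chizat, ``Local convergence of mean-field Langevin dynamics: From gradient flows to linearly monotone games,'' arXiv:2602.11999.
\bibitem{lu} Y. Lu, ``Two-scale gradient descent ascent dynamics finds mixed Nash equilibria of continuous games: A mean-field perspective,'' in \emph{Proc. ICML}, 2023.
\bibitem{mourrat} J.-C. Mourrat and L. Pillaud-Vivien, ``Oscillating solutions to the mean-field Langevin descent-ascent flow,'' arXiv:2604.11134.
\bibitem{villani} C. Villani, \emph{Topics in Optimal Transportation}. AMS, 2003.
\bibitem{dobrushin} R. L. Dobrushin, ``Vlasov equations,'' \emph{Funct. Anal. Appl.}, vol.~13, pp.~115--123, 1979.
\bibitem{kko} P. Kokotovi\'c, H. K. Khalil, and J. O'Reilly, \emph{Singular Perturbation Methods in Control: Analysis and Design}. SIAM, 1999.
\bibitem{shamma} J. S. Shamma and G. Arslan, ``Dynamic fictitious play, dynamic gradient play, and distributed convergence to Nash equilibria,'' \emph{IEEE Trans. Autom. Control}, vol.~50, pp.~312--327, 2005.
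\bibitem{ama} P.-A. Absil, R. Mahony, and B. Andrews, ``Convergence of the iterates of descent methods for analytic cost functions,'' \emph{SIAM J. Optim.}, vol.~16, pp.~531--547, 2005.
\bibitem{abs} H. Attouch, J. Bolte, and B. F. Svaiter, ``Convergence of descent methods for semi-algebraic and tame problems,'' \emph{Math. Program.}, vol.~137, pp.~91--129, 2013.
\bibitem{jordan} J. S. Jordan, ``Three problems in learning mixed-strategy Nash equilibria,'' \emph{Games Econ. Behav.}, vol.~5, pp.~368--386, 1993.
\end{thebibliography}

\newpage
\onecolumn
\begin{center}\Large\textbf{Supplementary Material}\end{center}
\setcounter{equation}{0}\renewcommand{\theequation}{S\arabic{equation}}
\setcounter{section}{0}\renewcommand{\thesection}{S-\Roman{section}}
\setcounter{lemma}{0}\renewcommand{\thelemma}{S-\arabic{lemma}}

\section{Proofs and Additional Results}
The constants $C,c>0$, including those implicit in $O(\cdot)$, may change from line to line. They depend on the game, on $T$, and on the parameters fixed in the statement being proved. Except in the proof of Theorem~\ref{thm:pot}, they do not depend on $m_i$, $h$, $k$, or the initial profile, and we assume $h\le1$.

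\pf{Proof of Lemma~\ref{lem:lin}}
Let $\rho_i^\circ$ be the traceless part of $\Tr_{-i}\rho_0$. Then
\[
\rho_{il}=\frac{\I}{d_id_l}+\rho_i^\circ\otimes\frac{\I}{d_l}+\frac{\I}{d_i}\otimes\rho_l^\circ+\sum_{\alpha,\alpha'}(\widehat\rho_{il})_{\alpha\alpha'}\B^i_\alpha\otimes\B^l_{\alpha'} .
\]
Consequently,
\begin{equation}\label{eq:pair}
\Tr\big(\R_{il}(\U\otimes\V)\rho_{il}(\U\otimes\V)^\dagger\big)=\ip{\phi_i(\U)}{J_{il}\phi_l(\V)}+\frac1{d_l}\Tr\big(\Tr_l(\R_{il})\U\rho_i^\circ\U^\dagger\big)+(\text{a function of }\V).
\end{equation}
Average over $\V$ and sum over $l$. The middle terms add up to $d_{-i}^{-1}\Tr(\Tr_{-i}(\R_i)\U\rho_i^\circ\U^\dagger)$. This has the form $u_{b_i}(\U)$, with $b_i=0$ in a balanced game. In a pairwise zero-sum game, $\widehat\R_{li}=-\widehat\R_{il}^{\top}$ and $\widehat\rho_{li}=\widehat\rho_{il}^{\,\top}$, so $J_{li}=-J_{il}^\top$. \done

\begin{lemma}\label{lem:harm}
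For $a\in E_i$, we have $\Delta u_a=-2d_iu_a$, $\int u_a\,d\Haar=0$, and $\int u_a^2\,d\Haar=\|a\|^2/(d_i^2-1)$.
\end{lemma}
\pf{Proof}
An orthonormal basis $\{\X_\alpha\}$ of the skew-Hermitian matrices satisfies $\sum_\alpha\X_\alpha\A\X_\alpha=-\Tr(\A)\I$. Hence $\sum_\alpha[\X_\alpha,[\X_\alpha,\A]]=-2d_i\A$ for traceless $\A$. The Laplacian is the sum of the second derivatives along the geodesics $e^{t\X_\alpha}\U$, which gives the first identity. The other two are the Schur orthogonality relations, since conjugation is a nontrivial irreducible representation on the complex traceless matrices. \done

For a probability measure $\mu$ on $\mathcal U(d_i)$, define symmetric operators $P(\mu)$ and $K(\mu)$ on $E_i$ by
\begin{equation}
\ip{a}{P(\mu)a}=\frac1T\operatorname{Var}_\mu(u_a),\qquad\ip{a}{K(\mu)a}=\int\|\nabla u_a\|^2d\mu .
\end{equation}
Both are bounded and Lipschitz in $\mu$ with respect to $W_1$.

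\begin{lemma}\label{lem:spread}
For every $S'\ge0$ there is $\beta_0>0$ such that $\Ent(\mu)\le S'$ implies $P(\mu)\succeq2\beta_0I$ and $K(\mu)\succeq2\beta_0I$.
\end{lemma}
\pf{Proof}
For $a\ne0$, Lemma~\ref{lem:harm} shows that $u_a$ is a nonconstant analytic function on a connected manifold. Its level sets and its critical set are therefore Haar-null. Thus both quadratic forms are positive at $a$ whenever $\mu$ has a density. Relative entropy is weakly lower semicontinuous, so $\{\Ent\le S'\}\times\{\|a\|=1\}$ is compact. The two forms are continuous on this set and have positive minima. \done

Write $J=J_-+J_+$, where $J_-$ contains the blocks $J_{il}$ with $l<i$. Given norms $|\cdot|$ on the spaces $E_i$, we put $|y|=\max_i|y_i|$ on $E$ and use the same symbol for the induced operator norms. We call a block-diagonal operator $P$ \emph{$\theta$-contractive} if $\max_i\sum_l|P_iJ_{il}|\le\theta$.

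\begin{lemma}\label{lem:contr}
(1) If $P$ is $\theta$-contractive with $\theta<1$ and $y=P(J_-y+J_+y')+e$, then $|y|\le\theta|y'|+N|e|$.

(2) There are norms, independent of the game, for which $\operatorname{diag}(P(\mu_i))$ is $(T_*/T)$-contractive for all measures $\mu_1,\dots,\mu_N$. The same then holds for averages of such operators.
\end{lemma}
\pf{Proof}
(1) Induction on $i$ gives $|y_i|\le\theta(|y'|+(i-1)|e|)+|e|\le\theta|y'|+i|e|$.

(2) By Lemma~\ref{lem:harm}, $|a|_*=\frac12(\max u_a-\min u_a)$ is a norm on $E_i$. Let $|\cdot|$ be its dual norm. Its unit ball is the convex hull of the points $\frac12(\phi_i(\U)-\phi_i(\U'))$. Since $\operatorname{Var}_\mu(u_a)\le|a|_*^2$, the Cauchy--Schwarz inequality gives $|P(\mu)a|\le|a|_*/T$. Moreover,
\[
\ip{\phi_i(\U)-\phi_i(\U')}{J_{il}(\phi_l(\V)-\phi_l(\V'))}
\]
is an alternating sum of four values of the left side of~\eqref{eq:pair}, so it is at most $2w(\R_{il})$. Hence $|J_{il}y_l|_*\le\frac12w(\R_{il})|y_l|$. Combine the two bounds and sum over $l$. \done

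We now express the algorithm in the space $E$. Along a trajectory in a pairwise game, set
\[
x_i^k=\sum_jp^k_{ij}\phi_i(\U^k_{ij}),\qquad y^k=x^{k+1}-x^k,\qquad s^k=b+Jx^k,\qquad a^k=b+J_-x^{k+1}+J_+x^k .
\]
All these vectors are bounded. During sweep $k$, player $i$ uses $\ell_i=u_{a_i^k}+\text{const}$. For $k\ge1$,
\begin{equation}\label{eq:as}
a^k=s^k+J_-y^k,\qquad a^{k-1}=s^k-J_+y^{k-1}.
\end{equation}
Also for $k\ge1$, we have $p^k_{ij}=f_i^k(\U^k_{ij})/m_i$ and $\U_{ij}^{k+1}=\psi_i^k(\U^k_{ij})$, where
\begin{equation}\label{eq:psi}
f_i^k=\frac{\exp(u_{a_i^{k-1}}/T)}{\int\exp(u_{a_i^{k-1}}/T)\,d\mu_i^k},\qquad v_i^k=f_i^k\,\nabla u_{a_i^k},\qquad\psi_i^k(\U)=\exp\big(h_iv_i^k(\U)\big)\U .
\end{equation}
Here $c\le f_i^k\le C$, and the derivatives of $v_i^k$ of any fixed order are uniformly bounded. Each action moves by at most $Ch\|a^k\|$ in sweep $k\ge1$. In sweep $0$, action $j$ moves by at most $C\eta_ip^0_{ij}$. Averaging over $j$ gives
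\begin{equation}\label{eq:first}
W_1(\mu_i^1,\mu_i^0)\le Ch .
\end{equation}
Finally, put $\bar P^k=\operatorname{diag}(P(\mu_i^k))$ and $\bar K^k=\operatorname{diag}(\frac{h_i}hK(\mu_i^k))$.

\begin{lemma}\label{lem:incr}
For $k\ge1$ there are uniformly bounded block-diagonal operators $P^k,K^k$ such that
\begin{gather}
y^k=P^k(J_-y^k+J_+y^{k-1})+hK^ka^k,\label{eq:incr}\\
\|P^k-\bar P^k\|+\|K^k-\bar K^k\|\le C\big(h+\|a^{k-1}\|+\|a^k\|\big).\label{eq:close}
\end{gather}
Moreover, $P^k$ is an average of operators of the form $\operatorname{diag}(P(\mu_i))$.
\end{lemma}
\pf{Proof}
Fix a player and omit its index, except in $h_i$. For a list $\vec\U=(\U_j)_j$ and $a\in E_i$, let $q=\sigma_T((u_a(\U_j))_j)$ and $\Xi(\vec\U,a)=\sum_jq_j\phi(\U_j)$. Then $x^k=\Xi(\vec\U^k,a^{k-1})$ and $x^{k+1}=\Xi(\vec\U^{k+1},a^k)$. The partial derivatives are
\[
D_a\Xi=P\Big(\sum_jq_j\delta_{\U_j}\Big),\qquad
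D_{\vec\U}\Xi\,[(\X_j)_j]=\sum_jq_j\Big(D\phi(\U_j)[\X_j]+\frac1T\ip{\nabla u_a(\U_j)}{\X_j}\,(\phi(\U_j)-\Xi)\Big).
\]
First move the actions along $\U_j(t)=\exp(th_iv^k(\U_j^k))\U_j^k$, $0\le t\le1$, with $a=a^{k-1}$ fixed. The change of $\Xi$ is $hK^ka^k$, where $K^k$ is the linear map
\[
K^ka'=\frac{h_i}h\int_0^1D_{\vec\U}\Xi(\vec\U(t),a^{k-1})\big[(f^k(\U_j^k)\nabla u_{a'}(\U_j^k))_j\big]\,dt .
\]
Next move $a$ along the segment from $a^{k-1}$ to $a^k$. The change is $P^k(a^k-a^{k-1})$, where $P^k$ is the average of $D_a\Xi$ on this segment. Together with~\eqref{eq:as}, this proves~\eqref{eq:incr}.

On both paths, $m q_j$ and $f^k$ equal $1+O(\|a^{k-1}\|+\|a^k\|)$, and each action is within $Ch$ of $\U_j^k$. Since $\ip{a''}{D\phi[\nabla u_{a'}]}=\ip{\nabla u_{a''}}{\nabla u_{a'}}$, we obtain~\eqref{eq:close}. \done

The next lemma traps the trajectory. It does not presuppose a fixed point, and its constants do not depend on the number of actions.

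\begin{lemma}\label{lem:trap}
Fix $\theta\in(0,1)$, $\beta\in(0,1)$, and norms on the spaces $E_i$. There are $\varepsilon,c,C>0$ with the following property. Let $k_0\ge1$, $P=\bar P^{k_0}$, and $K=\bar K^{k_0}$. Suppose that
\begin{enumerate}
\item[(a)] $P$ is $\theta$-contractive, so that $M=(I-PJ)^{-1}K$ exists and is bounded;
\item[(b)] there are a subspace $Y\supseteq b+\ran J$ and a symmetric $Q$ with $\beta I\preceq Q\preceq\beta^{-1}I$ such that $\ip{Qs}{JMs}\le-\beta\|s\|^2$ for all $s\in Y$;
\item[(c)] $h+\|s^{k_0}\|+\|y^{k_0-1}\|\le\varepsilon$.
\end{enumerate}
Then $z^k$ converges to a Nash equilibrium $z^\infty$, and $\dist(z^k,z^\infty)\le Ce^{-ch(k-k_0)}$ for $k\ge k_0$. The constants depend on $b$ and $J$ only through upper bounds for their norms.
\end{lemma}
\pf{Proof}
Put $\|s\|_Q^2=\ip{s}{Qs}$. By (b), there is $c_1>0$ such that, for small $h$,
\begin{equation}\label{eq:slow}
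\|s+hJMs\|_Q\le(1-c_1h)\|s\|_Q\qquad(s\in Y).
\end{equation}
Every $s^k$ lies in $Y$. We will choose a small $\gamma>0$ and then $\varepsilon\le\gamma$. The constants below depend on neither. Call sweep $k$ \emph{good} if $\|P^k-P\|+\|K^k-K\|\le\gamma$. Define
\[
\zeta^k=y^k-hMs^k,\qquad\omega^k=y^{k-1}-hMs^k .
\]

\textbf{Step 1: A good sweep contracts.}
By~\eqref{eq:as}, \eqref{eq:incr}, and $h\le\gamma$, a good sweep satisfies
\[
y^k=P(J_-y^k+J_+y^{k-1})+hKs^k+e,\qquad|e|\le C\gamma\big(|\zeta^k|+|\omega^k|+h\|s^k\|_Q\big).
\]
Subtracting the identity $hMs^k=PJ(hMs^k)+hKs^k$ gives $\zeta^k=P(J_-\zeta^k+J_+\omega^k)+e$. For small $\gamma$, Lemma~\ref{lem:contr}(1) yields
\[
|\zeta^k|\le(\theta+C\gamma)|\omega^k|+C\gamma h\|s^k\|_Q .
\]
We also have $s^{k+1}=s^k+hJMs^k+J\zeta^k$ and $\omega^{k+1}=\zeta^k-hMJ(\zeta^k+hMs^k)$. With~\eqref{eq:slow}, these give, for some constant $C_1$,
\begin{align*}
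\|s^{k+1}\|_Q&\le(1-c_1h+C_1\gamma h)\|s^k\|_Q+C_1|\omega^k|,\\
|\omega^{k+1}|&\le(\theta+C_1\gamma)|\omega^k|+C_1\gamma h\|s^k\|_Q .
\end{align*}
Let $A=2C_1/(1-\theta)$ and $V_k=\|s^k\|_Q+A|\omega^k|$. Fix $\gamma$ so small that also $(1+A)C_1\gamma\le c_1/2$ and $(1+\theta)/2+C_1\gamma\le1-c_1\gamma/2$. Then every good sweep satisfies
\begin{equation}\label{eq:V}
V_{k+1}\le(1-c_1h/2)V_k .
\end{equation}

\textbf{Step 2: All sweeps from $k_0$ on are good.}
For any sweep, \eqref{eq:incr} can be written as
\[
\big(I-(P^k+hK^k)J_-\big)y^k=P^kJ_+y^{k-1}+hK^ks^k .
\]
The operator on the left is bounded and block triangular with identity diagonal, so its inverse is bounded. Hence $\|y^k\|\le CV_k$, and~\eqref{eq:as} gives $\|a^{k-1}\|+\|a^k\|\le CV_k$.

Suppose that sweeps $k_0,\dots,k-1$ are good, which is vacuous for $k=k_0$. By (c) and~\eqref{eq:V}, $V_n\le C\varepsilon(1-c_1h/2)^{n-k_0}$ for $k_0\le n\le k$. Since time $k_0$, each action has therefore moved by at most $Ch\sum_nV_n\le C\varepsilon$. Thus $\|\bar P^k-P\|+\|\bar K^k-K\|\le C\varepsilon$. By~\eqref{eq:close}, also $\|P^k-P\|+\|K^k-K\|\le C\varepsilon$. Choosing $\varepsilon$ with $C\varepsilon\le\gamma$ closes the induction.

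\textbf{Step 3: The limit.}
Now~\eqref{eq:V} holds for all $k\ge k_0$. The total movement of each action after time $k$ is at most $Ch\sum_{n\ge k}V_n\le CV_k$. The $\ell^1$ distance of $p_i^k$ from the uniform vector is at most $C\|a^{k-1}\|\le CV_k$. This proves convergence at the stated rate. At the limit, $b+Jx=\lim s^k=0$. By Lemma~\ref{lem:lin}, every $\ell_i(\cdot\,;z^\infty)$ is constant, so $z^\infty$ is a Nash equilibrium. \done

\pf{Proof of Theorem~\ref{thm:main}}
Use the norms of Lemma~\ref{lem:contr}(2), and fix $\theta\in(T_*/T,1)$. We will choose a large time $\tau\ge1$ and then a small $\delta$. Let $n=\lceil\tau/h\rceil$. Constants that depend on $\tau$ are written $C_\tau$. The aim is to verify the hypotheses of Lemma~\ref{lem:trap} at some $k_0\le n$.

\textbf{Step 1: The increments become small.}
Lemmas~\ref{lem:contr} and~\ref{lem:incr} give $|y^k|\le\theta|y^{k-1}|+Ch$ for $k\ge1$. Hence, by~\eqref{eq:as},
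\begin{equation}\label{eq:lag}
\|y^{k-1}\|+\|a^k-s^k\|+\|a^{k-1}-s^k\|\le C(\theta^k+h).
\end{equation}

\textbf{Step 2: A density follows the actions.}
Set $\nu_i^1=\nu_i$, and let $\nu_i^{k+1}$ be the image of $\nu_i^k$ under the map $\psi_i^k$ in~\eqref{eq:psi}. These maps are those of the actual finite trajectory. Each also sends $\mu_i^k$ to $\mu_i^{k+1}$ and is $(1+Ch)$-Lipschitz. By~\eqref{eq:first} and $h\le\delta$,
\begin{equation}\label{eq:W}
W_1(\mu_i^k,\nu_i^k)\le C_\tau\delta\qquad(1\le k\le n).
\end{equation}
For small $h$, the map $\psi_i^k$ is a local diffeomorphism homotopic to the identity of a compact connected oriented manifold. It is thus a covering of degree one, that is, a diffeomorphism. Taylor expansion in $h_i$ gives $\log\det D\psi_i^k=h_i\dv v_i^k+O(h_i^2)$. The change-of-variables formula yields
\begin{equation}\label{eq:ent}
\Ent(\nu_i^{k+1})-\Ent(\nu_i^k)=-\int\log\det D\psi_i^k\,d\nu_i^k=-h_i\int\dv v_i^k\,d\nu_i^k+O(h_i^2).
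\end{equation}

\textbf{Step 3: The entropy inequality.}
By~\eqref{eq:psi} and Lemma~\ref{lem:harm},
\[
\dv v_i^k=f_i^k\Big(\frac1T\ip{\nabla u_{a_i^{k-1}}}{\nabla u_{a_i^k}}-2d_i\,u_{a_i^k}\Big).
\]
Integrate against $\mu_i^k$. Using $\int f_i^k\phi_i\,d\mu_i^k=x_i^k$, the bound $f_i^k\ge c$, and~\eqref{eq:lag}, we obtain a constant $c_0>0$ with
\[
\frac1{2d_i}\int\dv v_i^k\,d\mu_i^k\ge c_0\ip{s_i^k}{K(\mu_i^k)s_i^k}-\ip{s_i^k}{x_i^k}-C(\theta^k+h).
\]
The function $\dv v_i^k$ is uniformly Lipschitz, so replacing $\mu_i^k$ by $\nu_i^k$ on the left costs at most $C_\tau\delta$. Define
\[
\mathcal E_k=\sum_i\frac{h}{2d_ih_i}\Ent(\nu_i^k),\qquad D_k=\sum_i\ip{s_i^k}{K(\mu_i^k)s_i^k}.
\]
Both are nonnegative. From~\eqref{eq:ent}, for $1\le k\le n$,
\begin{equation}\label{eq:H}
\mathcal E_{k+1}-\mathcal E_k\le-c_0hD_k+h\ip{s^k}{x^k}+Ch\theta^k+C_\tau h\delta .
\end{equation}
By Lemma~\ref{lem:lin}, $\ip{s^k}{x^k}=\ip{Jx^k}{x^k}=0$. The last two terms sum over $k\le n$ to at most $C_\tau\delta$, which is at most $1$ for small $\delta$. Since $\mathcal E_1\le NS/\kappa$, we conclude that
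\begin{equation}\label{eq:budget}
\max_{1\le k\le n}\mathcal E_k\le B,\qquad c_0h\sum_{k=1}^nD_k\le B,\qquad B:=1+NS/\kappa .
\end{equation}
The number $B$ does not depend on $\tau$.

\textbf{Step 4: The trajectory approaches equilibrium.}
By~\eqref{eq:budget}, $\Ent(\nu_i^k)\le2d_iB$. Lemma~\ref{lem:spread} and~\eqref{eq:W} give $\beta_0>0$, independent of $\tau$, such that for small $\delta$,
\begin{equation}\label{eq:nondeg}
P(\mu_i^k)\succeq\beta_0I,\qquad K(\mu_i^k)\succeq\beta_0I\qquad(1\le k\le n).
\end{equation}
In particular, $D_k\ge\beta_0\|s^k\|^2$. By~\eqref{eq:budget} and~\eqref{eq:lag}, some $k_0\in[n/2,n]$ satisfies
\begin{equation}\label{eq:entry}
\|s^{k_0}\|^2\le\frac{2B}{c_0\beta_0\tau},\qquad\|y^{k_0-1}\|\le C\big(\theta^{\tau/(2\delta)}+\delta\big).
\end{equation}

\textbf{Step 5: The trajectory is trapped.}
Let $P,K,M$ be as in Lemma~\ref{lem:trap}. Condition (a) follows from Lemma~\ref{lem:contr}(2). For (b), take $Y=\ran J$ and $Q=K\succeq\kappa\beta_0I$. Given $s\in Y$, put $y=Ms$, so that $Ks=y-PJy$. Skew-symmetry of $J$ and~\eqref{eq:nondeg} give
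\[
\ip{Ks}{JMs}=\ip{y-PJy}{Jy}=-\ip{PJy}{Jy}\le-\beta_0\|Jy\|^2 .
\]
Write $s=J\xi$ with $\|\xi\|\le C\|s\|$. Then
\[
\kappa\beta_0\|s\|^2\le\ip{s}{Ks}=-\ip{\xi}{Jy}-\ip{s}{PJy}\le C\|s\|\,\|Jy\| .
\]
Hence $\|Jy\|\ge c\|s\|$, and (b) holds with a constant $\beta$ independent of $\tau$ and $\delta$. The number $\varepsilon$ of Lemma~\ref{lem:trap} is then also independent of $\tau$ and $\delta$. By~\eqref{eq:entry}, condition (c) holds if we first take $\tau$ large and then $\delta$ small.

Lemma~\ref{lem:trap} now gives convergence to a Nash equilibrium. Since $hk_0\le\tau+1$ and $\dist$ is bounded, \eqref{eq:rate} holds for all $k\ge0$ after enlarging $C$. This proves part~1.

For part~2, partition $\mathcal U(d_i)$ into finitely many cells of diameter at most $\delta/2$. If the empirical frequency of every cell is within a sufficiently small fixed tolerance of its $\nu_i$-measure, then $W_1(\mu_i^0,\nu_i)\le\delta$. Hoeffding's inequality and a union bound give
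\begin{equation}\label{eq:hoeff}
\Pr\big(W_1(\mu_i^0,\nu_i)>\delta\big)\le Ce^{-cm_i}.
\end{equation}
A union bound over the players completes the proof. \done

\pf{Proof of Corollary~\ref{cor:open}}
Take the neighborhood so small that the perturbed game satisfies $T_*'/T\le\theta$ and $\|b'\|+\|J'-J\|\le\delta$, and repeat the preceding proof for this game. Balance and the zero-sum property were used in two places. In~\eqref{eq:H}, we now have $\ip{s^k}{x^k}=O(\delta)$, which is absorbed by the last term. In Step~5, the computation uses only (a) and~\eqref{eq:nondeg}, so it applies to the unperturbed $J$ with the present $P$ and $K$. It gives $\ip{Ks}{J(I-PJ)^{-1}Ks}\le-\beta\|s\|^2$ on $Y=\ran J=E$. Replacing $J$ by $J'$ changes the left side by $O(\delta)\|s\|^2$. Thus (b) holds for the perturbed game with $\beta/2$ once $\delta$ is small. \done

\pf{Proof of Theorem~\ref{thm:haar}}
Use the Frobenius norm on each $E_i$. Lemma~\ref{lem:harm} and integration by parts give
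\[
P(\Haar)=\frac1{T'}I,\qquad K(\Haar)=\frac{2d}{d^2-1}I .
\]
The bound on $T'$ shows that these operators satisfy condition (a) of Lemma~\ref{lem:trap} for some $\theta<1$. Since $\ker J^2=\ker J$, the restriction of $J$ to $Y=\ran J$ is invertible. The eigenvalues of $JM$ on $Y$ are therefore positive multiples of $\lambda/(1-\lambda/T')$, where $\lambda\ne0$ is an eigenvalue of $J$. Their real parts have the sign of $\operatorname{Re}\lambda-|\lambda|^2/T'$, which is negative by~\eqref{eq:crit}. The form $\ip{s}{Qs}=\int_0^\infty\|e^{tJM}s\|^2dt$ on $Y$, extended by the identity on $Y^\perp$, then satisfies (b). After slightly relaxing $\theta$ and $\beta$, conditions (a) and (b) hold for all $P,K$ near the Haar values.

By~\eqref{eq:hoeff}, we may assume that $W_1(\mu_i^0,\Haar)\le\delta$ for all $i$. Then $W_1(\mu_i^1,\Haar)\le C\delta$ by~\eqref{eq:first}, so (a) and (b) hold at $k_0=1$ for small $\delta$. Since $\int\phi_i\,d\Haar=0$ and the initial probabilities are uniform, $\|x^0\|\le C\delta$. Likewise, $\|x_i^1\|\le C(\delta+\|a_i^0\|)$. As $a^0=J_-x^1+J_+x^0$, induction on $i$ gives $\|x^1\|\le C\delta$. Thus (c) holds for small $\delta$, and Lemma~\ref{lem:trap} applies. \done

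\pf{Proof of Theorem~\ref{thm:pot}}
Here the constants may also depend on $m_i$, $\eta_i$, and the trajectory.

\textbf{Step 1: Smoothness.}
Two eigenvalues of a skew-Hermitian $\X$ differ by at most $\sqrt2\|\X\|_F$. Subtracting a scalar from $\X$ therefore gives $\|[\X\otimes\I,\A]\|_{\rm op}\le\sqrt2\|\X\|_F\|\A\|_{\rm op}$. Subtracting a scalar from $\R_i$ reduces its norm to $w(\R_i)/2$. The second derivative of $\ell_i(e^{t\X}\U)$ is the expectation of $[\X\otimes\I,[\X\otimes\I,\R_i]]$ in a state, so
\begin{equation}\label{eq:smooth}
\Big|\frac{d^2}{dt^2}\ell_i(e^{t\X}\U)\Big|\le w(\R_i)\|\X\|_F^2 .
\end{equation}

\textbf{Step 2: Ascent.}
Changing one argument at a time expresses $\Phi-\Phi(\I,\dots,\I)$ as a sum of payoff differences, so $\Phi$ is analytic. Let $F(z)$ be the expectation of $\Phi$ under $z$, minus $T\sum_{i,j}p_{ij}\log p_{ij}$. After the first sweep, all iterates and intermediate profiles lie in the compact set where $p_{ij}\ge e^{-w(\R_i)/T}/m_i$. The function $F$ is analytic near this set.

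Let $\mathbf G_{ij}=p_{ij}\nabla\ell_i(\U_{ij})$ be the gradients used in sweep $k$. By~\eqref{eq:smooth} and $p_{ij}\le1$, the unitary step of player $i$ increases $F$ by at least $\eta_i(1-\eta_iw(\R_i)/2)\sum_j\|\mathbf G_{ij}\|_F^2$. As in~\cite{hm}, the softmax step increases $F$ by $T\,\mathrm{KL}(p_i^k\|p_i^{k+1})\ge\frac T2\|p_i^{k+1}-p_i^k\|_1^2$. Therefore
\[
F(z^{k+1})-F(z^k)\ge c\,g_k^2,\qquad g_k^2:=\sum_{i,j}\|\mathbf G_{ij}\|_F^2+\sum_i\|p_i^{k+1}-p_i^k\|_1^2 .
\]
All intermediate profiles of the sweep, including $z^{k+1}$, are within $Cg_k$ of $z^k$. The gradient of $F$ in $\U_{ij}$ equals $\mathbf G_{ij}$ just before the unitary step of player $i$. Its gradient along the $i$th simplex vanishes just after the softmax step. Since $\nabla F$ is Lipschitz, $\|\nabla F(z^k)\|\le Cg_k$.

\textbf{Step 3: Convergence.}
The values $F(z^k)$ increase to a limit $F_\infty$, which is the value of $F$ on the compact set of accumulation points. Put $e_k=F_\infty-F(z^k)$. If some $e_k=0$, then $g_k=0$ and the trajectory is constant from then on. Otherwise we use the {\L}ojasiewicz inequality~\cite{ama}: near any point $z^\star$, an analytic function satisfies $\|\nabla F\|\ge c|F-F(z^\star)|^\vartheta$ for some $c>0$ and $\vartheta\in(0,1)$. Covering the accumulation set by finitely many such neighborhoods gives one exponent with $e_k^\vartheta\le Cg_k$ for all large $k$. By concavity,
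\[
e_k^{1-\vartheta}-e_{k+1}^{1-\vartheta}\ge(1-\vartheta)e_k^{-\vartheta}(e_k-e_{k+1})\ge c\,g_k .
\]
Thus $\sum_kg_k<\infty$, and $z^k$ converges. The limit is a fixed point by continuity. If only player $i$ updates, the same proof applies to that player's variables with $\Phi=r_i$.

\textbf{Step 4: Sharpness.}
Take a single qubit with one action, $\rho_0=\ket0\bra0$, and $\R=w\ket0\bra0$. The Bloch vector stays on a great circle through the poles, and its angle evolves by $\alpha\mapsto\alpha-\eta w\sin\alpha$. For $2<\eta w<\pi$, the only fixed points on the circle are $0$ and $\pi$. Their multipliers are $1-\eta w$ and $1+\eta w$, so both repel. A convergent trajectory must therefore hit one of them exactly. The map is finite-to-one, so this happens for only countably many initial angles. \done

\end{document}
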